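# Nearly Sharp Exponents for Randomized Efficient Global Optimization with the Squared Exponential Kernel in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric entropy lower bound of Xu, Jiang, Maddalena and Jones for efficient global optimization is nearly attained by grid search when the kernel is squared exponential and the dimension is fixed. We study how far it can be improved in high dimension, also against randomized algorithms. Consider the ball of radius $R$ in the reproducing kernel Hilbert space (RKHS) of $\exp(-\|x-y\|^2/\sigma^2)$, the feasible set $[0,1]^d$, exact function values, and a fixed expected suboptimality $\epsilon\le R/4$. Let $s=d/(2\sigma^2)$, and suppose that $s\to\infty$ and $s=o(d)$. The entropy bound is then $O(d\log d)$. We show that the complexity of non-adaptive randomized algorithms is $d\,2^{s+o(s)}$. For adaptive randomized algorithms, it lies between $d+3^{s/3}$ and $d+e^{s/e}$, up to factors $e^{o(s)}$. The bases $3^{1/3}\approx1.4422$ and $e^{1/e}\approx1.4447$ determine the exponent to within half a percent. We do not close this last gap.

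## 1 Introduction

Efficient global optimization minimizes an expensive black-box function with the help of a kernel model. Its worst-case complexity is the number of evaluations needed to reach accuracy $\epsilon$ for every function in an RKHS ball $S$ of radius $R$.

Xu, Jiang, Maddalena and Jones [1] proved that deterministic algorithms need
$$
\Omega\left(\frac{\log\mathcal N(S(\mathcal X),4\epsilon,\|\cdot\|_\infty)}{\log(R/\epsilon)}\right)\tag{1}
$$
noiseless evaluations, where $\mathcal N$ is the covering number and $\mathcal X$ is the feasible set. For the squared exponential (SE) kernel on $[0,1]^d$, they showed that a non-adaptive grid search comes close to (1). That comparison hides all factors that depend on $d$. They also conjectured that randomness can improve worst-case performance, and pointed out that their analysis is sensitive to it.

We keep their kernel, feasible set and oracle, fix the accuracy, and let the dimension grow. The relevant parameter is
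$$
s=\frac{d}{2\sigma^2},
$$
where $\sigma$ is the lengthscale. Both fixed lengthscales and lengthscales that grow with $d$ are of practical interest [2].

Exact values make lower bounds delicate here. The functions are analytic, so compactly supported bumps are unavailable. Moreover, an algorithm may combine nearby evaluations with arbitrarily large coefficients. Tab. 1 summarizes what we obtain.

| Source | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| Entropy bound [1] | Deterministic | at most $O(d\log d)$ | |
| Standard argument (Sec. 5.2.1) | Deterministic | $(d/s)^{(1-o(1))s}$ | |
| Thm. 5.2 | Randomized, non-adaptive | $d\,2^{s-o(s)}$ | $d\,2^{s+o(s)}$ |
| Thm. 5.3 | Randomized, adaptive | $e^{-o(s)}(d+3^{s/3})$ | $e^{o(s)}(d+e^{s/e})$ |

*Table 1. Number of exact evaluations for the SE kernel on $[0,1]^d$, for fixed $\epsilon\le R/4$, $s\to\infty$ and $s=o(d)$.*

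Our contributions are the following.

- We prove a lower bound for adaptive randomized algorithms that applies to any continuous normalized kernel whose RKHS contains suitably factorized peaks. It places no condition on the query points.
- In the regime of Tab. 1, we find the exact exponential rate of non-adaptive randomized algorithms. Its base is $2$.
- In the same regime, we locate the base for adaptive algorithms between $3^{1/3}$ and $e^{1/e}$. The upper bound comes from a pruned branching random walk.
- We deduce that, for fixed $\sigma\ge3$ and $\epsilon\le R/4$, adaptivity saves randomized algorithms a factor exponential in $d$. Thus the near-optimality of non-adaptive search does not extend to this setting.

## 2 Related work

**Lower Bounds for Kernel Optimization.** Bull [3] treats the noiseless Matérn case in fixed dimension, and [1] gives the general deterministic bound (1). The bounds of [4] and the recent general bound of [5] rely on observation noise.

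**Randomization and Adaptivity.** On convex symmetric classes, adaptivity improves the deterministic optimization error by at most a constant factor; see [6, 7]. Krieg [7] bounds the deterministic error with $8n-1$ evaluations by $O(n^2)$ times the randomized error with about $n$ evaluations. At fixed accuracy and large $n$, this gives no restriction. Gaps between adaptive and non-adaptive randomized methods are known for vector recovery from arbitrary linear measurements [8].

**High-dimensional Approximation in an RKHS.** Kunsch [9] shows that randomization can break the curse of dimensionality for uniform approximation, using general linear measurements instead of function values. For Gaussian kernels, [10] studies $L_2$ approximation and [11] studies $L_\infty$ learning. We know of no earlier determination of the exponential rate for randomized optimization from exact values.

**Planted Spikes and Splitting.** Hiding a spike in a Gaussian perturbation is an established technique for query lower bounds [12]. The closest result to our Thm. 5.1 is by Meyer, Swartworth and Woodruff [13]. They obtain exponential lower bounds for Kronecker-structured queries, assuming that the queries are well conditioned. We use the same planting idea, and our factorization removes the need for such an assumption in our problem. Our adaptive algorithm is a form of multilevel splitting, or "go with the winners" [14]. We also use median-of-means estimation [15] and reverse hypercontractivity [16, 17].

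## 3 Problem Statement

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathbb R^d$, and let $S=\{f\in\mathcal H:\|f\|_{\mathcal H}\le R\}$. The task is to minimize an unknown $f\in S$ over $\mathcal X$.

**Assumption 3.1.** Except in Lem. 5.1, Lem. 5.2 and Thm. 5.1, $\mathcal X=[0,1]^d$ and $k(x,y)=\exp(-\|x-y\|^2/\sigma^2)$.

**Assumption 3.2.** A query at $x\in\mathcal X$ returns $f(x)$ exactly. Only queries are counted.

**Definition 3.1 (Algorithms).** An algorithm with budget $T$ chooses $x_1,\dots,x_T\in\mathcal X$ and then reports $\hat x\in\mathcal X$. Each choice is a measurable function of a random seed and the values observed so far. The algorithm is *non-adaptive* if $x_1,\dots,x_T$ depend only on the seed. It is *deterministic* if it ignores the seed.

**Definition 3.2 (Complexity).** The simple regret is $r_{(T)}=f(\hat x)-\min_{\mathcal X}f$. Let $T^{\rm ad}$ be the least budget with which some algorithm achieves $\sup_{f\in S}\mathbb E\,r_{(T)}\le\epsilon$. Define $T^{\rm non}$ and $T^{\rm det}$ in the same way for non-adaptive and deterministic algorithms.

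Reporting the best evaluated point instead, as in [1], changes $T^{\rm ad}$ and $T^{\rm det}$ by at most one.

## 4 Preliminary

We write $|\cdot|$ for the Euclidean norm and $x\cdot y=\sum_i x_iy_i$. In all proofs we divide $f$ and $\epsilon$ by $R$ and change variables by $x\mapsto\sqrt2(x-\frac12\mathbf 1)/\sigma$. Then
$$
R=1,\qquad k(x,y)=e^{-|x-y|^2/2},\qquad\mathcal X=[-b,b]^d,\qquad b=\sqrt{s/d}.
$$
The vertices of $\mathcal X$ are $\sqrt s\,u$ with $u\in\{\pm d^{-1/2}\}^d$. Every $f\in S$ is bounded by $1$ and is $1$-Lipschitz.

**Definition 4.1 (Bombieri norm).** For a homogeneous polynomial $P=\sum_\alpha c_\alpha x^\alpha$ of degree $m$, let $\|P\|^2=\sum_\alpha c_\alpha^2\,\alpha!/m!$.

This is the Euclidean norm of the associated symmetric tensor. It is therefore rotation invariant, and for a linear map $L$,
$$
\|(y\cdot x)^m\|=|y|^m,\quad |P(x)|\le\|P\|\,|x|^m,\quad\|PQ\|\le\|P\|\|Q\|,\quad\|P\circ L\|\le\|L\|^m\|P\|.
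$$

**Proposition 4.1 ([18]).** *Fix $c\in\mathbb R^d$. The elements of $\mathcal H$ are exactly the functions*
$$
f(c+x)=e^{-|x|^2/2}\sum_{m\ge0}\frac{P_m(x)}{\sqrt{m!}},\qquad\|f\|_{\mathcal H}^2=\sum_m\|P_m\|^2<\infty,
$$
*where $P_m$ is a real homogeneous polynomial of degree $m$.*

We call $P_m$ the *components of $f$ at $c$*. With the Poisson weights $\pi_m(t)=e^{-t}t^m/m!$, every unit vector $v$ satisfies
$$
f(c+\sqrt t\,v)=\sum_m\sqrt{\pi_m(t)}\,P_m(v).\tag{2}
$$
So degrees close to $s$ govern the values at the vertices.

**Definition 4.2 (Complex Gaussian).** A standard complex Gaussian vector $z$ has independent coordinates with density $\pi^{-1}e^{-|z_i|^2}$ on $\mathbb C$.

The monomials $z^\alpha$ are orthogonal, with $\mathbb E|z^\alpha|^2=\alpha!$. Hence $\mathbb E|P(z)|^2=m!\,\|P\|^2$.

## 5 Main Results

Our strategy is to write a peak of unknown location as a product of several factors. On any $n$ points, each factor can be reproduced by averaging randomly located copies of it, at a mean squared cost of at most $n$. If products of independently located factors have small norm, we can afford a random perturbation large enough to hide the peak. We prove Thm. 5.1 here and give the other longer proofs in the Appendix.

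**Notations.** Expectations over a finite set refer to the uniform distribution. The letters $c,C$ denote positive constants that may change from line to line, except where $c$ names a point.

The first lemma is the reproducing property of a finite-dimensional space.

**Lemma 5.1.** *Let $(\psi_u)_{u\in U}$ be a finite family of real functions, and let $x_1,\dots,x_n$ be any points. There are functions $c_u:U\to\mathbb R$ such that $K(u)=\mathbb E_{u'}c_u(u')^2$ satisfies $\mathbb E_uK(u)\le n$, and*
$$
\mathbb E_{u'}\big[c_u(u')\psi_{u'}(x_t)\big]=\psi_u(x_t)\qquad\text{for all }u\in U,\ t\le n .
$$

The second lemma handles adaptivity.

**Lemma 5.2.** *Let $\gamma$ be a real standard Gaussian vector. A deterministic procedure adaptively chooses vectors $a_1,\dots,a_n$ and observes $a_t\cdot(\gamma+h)$. Let $\mathbb P_h$ be the law of its transcript, and let $\Pi$ be the orthogonal projection onto the span of the $a_t$. For every event $\mathcal E$ of the transcript and every $\theta>0$,*
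$$
\mathbb P_h(\mathcal E)\ge\mathbb P_0(\mathcal E)-\mathbb P_0(|\Pi h|>\theta)-\theta/2 .
$$

We can now state the general lower bound.

**Theorem 5.1.** *Let $k$ be a continuous kernel with $k(x,x)\le1$, let $\mathcal X$ be compact, and let $R=1$. Let $U$ be finite, and let $\psi^{(i)}_u$, for $1\le i\le\kappa$ and $u\in U$, be real functions whose products*
$$
\Phi_{u_1,\dots,u_\kappa}=\psi^{(1)}_{u_1}\cdots\psi^{(\kappa)}_{u_\kappa}
$$
*all belong to $\mathcal H$. Put $\phi_u=\Phi_{u,\dots,u}$. Suppose that*
$$
\|\phi_u\|_{\mathcal H}\le1\ \text{ and }\ \max_{\mathcal X}\phi_u\ge0.9\ \text{ for all }u,\qquad\mathbb E\|\Phi_{u_1,\dots,u_\kappa}\|_{\mathcal H}^2\le\delta,
$$
*where $u_1,\dots,u_\kappa$ are independent. Then $T^{\rm ad}+1>10^{-11}\delta^{-1/\kappa}$ for every $\epsilon\le1/4$.*

In outline, we replace the zero function used in [1] by a small Gaussian function $\lambda G$. We show that the algorithm follows almost the same trajectory on $\lambda G-\phi_u/2$ as on $\lambda G$, and so misses the peak.

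**Proof of Thm. 5.1.** Suppose that $n=T+1\le10^{-11}\delta^{-1/\kappa}$. Fix the seed, and let the algorithm evaluate its reported point as an additional query. For independent standard Gaussians $\gamma_{\mathbf u}$, put
$$
G=|U|^{-\kappa/2}\sum_{\mathbf u\in U^\kappa}\gamma_{\mathbf u}\Phi_{\mathbf u},\qquad\lambda^2=10^{-6}/\delta .
$$
By Markov's inequality, $\|\lambda G\|_{\mathcal H}\le0.01$ with probability at least $0.99$.

Let $f=\lambda G-\phi_u/2$, with $u$ uniform and independent of $\gamma$. Evaluations of $\lambda G$ are linear measurements of $\gamma$. Passing from $\lambda G$ to $f$ shifts $\gamma$ by a vector $h_u$ supported on the coordinate $(u,\dots,u)$.

Run the algorithm on $\lambda G$. Its points $x_1,\dots,x_n$ are independent of $u$. Apply Lem. 5.1 to each of the $\kappa$ families, obtaining $c_u^{(i)}$ and $K^{(i)}$, and define
$$
h'_u(u_1,\dots,u_\kappa)=-\frac{|U|^{-\kappa/2}}{2\lambda}\prod_{i=1}^\kappa c^{(i)}_u(u_i).
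$$
Shifting $\gamma$ by $h'_u$ changes the value at $x_t$ by
$$
-\frac12\prod_{i=1}^\kappa\mathbb E_{u_i}\big[c_u^{(i)}(u_i)\psi^{(i)}_{u_i}(x_t)\big]=-\frac12\phi_u(x_t).
$$
This is also the change caused by $h_u$. Therefore
$$
|\Pi h_u|^2=|\Pi h'_u|^2\le|h'_u|^2=\frac1{4\lambda^2}\prod_{i=1}^\kappa K^{(i)}(u).
$$
Hölder's inequality gives $\mathbb E_u\prod_iK^{(i)}(u)^{1/\kappa}\le n$. With $\theta=0.02$, Markov's inequality yields
$$
\mathbb E_u\,\mathbb P_0(|\Pi h_u|>\theta)\le n(4\lambda^2\theta^2)^{-1/\kappa}\le10^9n\,\delta^{1/\kappa}\le0.01 .
$$

Let $\mathcal E$ be the event that the value observed at $\hat x$ is at least $-0.01$. Then $\mathbb P_0(\mathcal E)\ge0.99$. By Lem. 5.2, $\mathcal E$ has probability at least $0.97$ when the input is $f$.

With probability at least $0.96$, both $\mathcal E$ and $\|\lambda G\|_{\mathcal H}\le0.01$ hold. In that case $f\in S$, $\min_{\mathcal X}f\le-0.44$ and $r_{(T)}\ge0.43$. Thus $\mathbb E[r_{(T)}\mathbf 1_{f\in S}]>0.4$ for every seed. Averaging over the seed shows that the worst-case expected regret exceeds $1/4$. ∎

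For the SE kernel, the hypotheses can be met as follows.

**Lemma 5.3.** *There are absolute constants $s_0,C$ with the following property. For $s\ge s_0$ and $\kappa\in\{2,3\}$, the hypotheses of Thm. 5.1 hold with $U=\{\pm d^{-1/2}\}^d$ and*
$$
\phi_u(\sqrt s\,u)\ge1-s^{-1/3},\qquad\delta=\delta_\kappa=\kappa^{-s}\exp\big(5s^2/d+Cs^{2/3}\big).
$$

### 5.1 Comparison with upper bounds

Our algorithms work with the components of $f$. Exact values give access to these components, even at complex arguments.

**Lemma 5.4.** *Let $c$ be an interior point of $\mathcal X$, and let $z\in\mathbb C^d$, $N\in\mathbb N$ and $\tau>0$. Using $(N+1)^2$ evaluations, at points that do not depend on $f\in S$, one can compute all the values $P_m(z)$, $m\le N$, of the components at $c$ to accuracy $\tau$. Using $d(N+1)^3$ evaluations, one can do the same for $\nabla P_m(z)$.*

#### 5.1.1 Non-adaptive algorithms

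The base $2$ comes from the following estimator.

**Lemma 5.5.** *Let $P$ be homogeneous of degree $m$, let $v$ be a real unit vector, and let $z$ be a standard complex Gaussian. With $\zeta=v\cdot z$, the variable*
$$
Y=\frac{2^{m+1}}{m!}\,\bar\zeta^{\,m}e^{-|\zeta|^2}P(z)
$$
*satisfies $\mathbb EY=P(v)$ and $\mathbb E|Y|^2\le2^{m+1}\|P\|^2$.*

**Theorem 5.2.** *There are absolute constants $s_0,C$ such that, if $\epsilon\le R/4$ and $s_0\le s\le d$, then*
$$
T^{\rm non}\ge d\,2^s\exp\big(-5s^2/d-Cs^{2/3}\big).
$$
*Furthermore, for every $0<\epsilon<R$ there is $C'$, depending only on $\epsilon/R$, such that for all $d$ and $\sigma$,*
$$
T^{\rm non}\le C'd\,2^se^{C'\sqrt s}.
$$

The lower bound uses two factors, of which only one has to be hidden. A non-adaptive algorithm cannot move its queries after learning the other.

#### 5.1.2 Adaptive algorithms

**Theorem 5.3.** *There are absolute constants $s_0,C$ such that, if $\epsilon\le R/4$ and $s_0\le s\le d$, then*
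$$
T^{\rm ad}\ge\max\Big\{\frac d{200},\ 3^{s/3}\exp\big(-2s^2/d-Cs^{2/3}\big)\Big\}.
$$
*Furthermore, for every $0<\epsilon<R$ and $\eta>0$ there is $C'$, depending only on $\epsilon/R$ and $\eta$, such that for all $d$ and $\sigma$,*
$$
T^{\rm ad}\le C'e^{\eta s}\big(d+e^{s/e}\big).
$$

The constant $1/e$ has a simple origin. At a Gaussian point, a component of degree $m$ and unit norm has mean square $m!\approx(m/e)^m$. A peak $(v\cdot z)^m$ rises above this level once $|v\cdot z|^2$ exceeds $m/e$, which happens with probability $e^{-m/e}$. The work in the proof is to follow that signal when the rest of the polynomial is chosen adversarially.

Since $s^2/d=o(s)$ when $s=o(d)$, the two theorems give the last two rows of Tab. 1.

**Example 5.1 (Fixed lengthscale).** Fix $\sigma\ge1$ and $\epsilon\le R/4$. As $d\to\infty$,
$$
\frac{\log2}{2\sigma^2}-\frac5{4\sigma^4}-o(1)\le\frac{\log T^{\rm non}}d\le\frac{\log2}{2\sigma^2}+o(1),
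$$
$$
\frac{\log3}{6\sigma^2}-\frac1{2\sigma^4}-o(1)\le\frac{\log T^{\rm ad}}d\le\frac1{2e\sigma^2}+o(1).
$$
For $\sigma\ge3$, it follows that $T^{\rm non}/T^{\rm ad}$ grows exponentially in $d$.

**Example 5.2 (Polynomial regime).** Fix $\beta>0$ and $\epsilon\le R/4$, and let $\sigma^2=d/(2\beta\log d)$. Then $T^{\rm non}=d^{1+\beta\log2+o(1)}$. In contrast, $T^{\rm ad}=d^{1+o(1)}$ for all $\beta\le e\approx2.718$. The adaptive exponent is strictly greater than $1$ for $\beta>3/\log3\approx2.731$.

### 5.2 Discussions and limitations

#### 5.2.1 Comparison with the deterministic bounds

Let $\Gamma$ be the centered Gaussian process with covariance $k$. The dual Sudakov inequality and Dudley's bound [19] give, respectively,
$$
\epsilon\sqrt{\log\mathcal N(S(\mathcal X),\epsilon,\|\cdot\|_\infty)}\le CR\,\mathbb E\sup_{\mathcal X}|\Gamma|,\qquad\mathbb E\sup_{\mathcal X}|\Gamma|\le C\sqrt{d\log(2+s)}.
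$$
For fixed $\epsilon/R$ and $s\le d$, the bound (1) is therefore $O(d\log d)$.

For deterministic algorithms, the standard eigenvalue argument (see [9, Prop. 2.7]) gives much more. Take the $T+1$ points that the algorithm evaluates or reports on the zero function. Some $f\in S$ vanishes at these points and satisfies $\min_{\mathcal X}f\le-(\sum_{i>T+1}\lambda_i)^{1/2}$. Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $k$ for the uniform measure on the vertices.

These eigenvalues are $p^j(1-p)^{d-j}$, with multiplicity $\binom dj$, where $p=(1-e^{-2s/d})/2$. In the regime of Tab. 1, we have $dp\sim s$. Fix $\eta\in(0,1)$ and let $j=\lfloor(1-\eta)s\rfloor$. If $T+1\le\binom dj$, the eigenvalue tail tends to $1$ by binomial concentration. Hence $T^{\rm det}\ge(d/s)^{(1-o(1))s}$.

So randomization lowers the worst-case complexity substantially, in line with the conjecture in [1]. Our algorithms are new ones, and we make no claim about randomized versions of expected improvement or confidence bound methods.

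#### 5.2.2 The remaining gap and the oracle

With $\kappa$ factors, the construction behind Lem. 5.3 suggests the exponent $(\log\kappa)/\kappa$. Over the integers, this is largest at $\kappa=3$. Over the reals, its maximum is exactly the exponent $1/e$ of our algorithm. We conjecture that $1/e$ is the true exponent, but we have no argument that permits a fractional number of factors.

The upper bounds use closely spaced evaluations and unrestricted computation. They do not apply to noisy observations and say nothing about running time.

## 6 Conclusions

For the SE kernel at fixed accuracy $\epsilon\le R/4$, with $s=d/(2\sigma^2)\to\infty$ and $s=o(d)$, we have determined the exponential rate of non-adaptive randomized optimization from exact values. We have determined the adaptive rate to within half a percent. Metric entropy captures neither rate. It remains to close the gap between $3^{1/3}$ and $e^{1/e}$, and to find the exact rates for a fixed lengthscale.

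## Appendix

### A Proofs of Lemmas 5.1 and 5.2

**Proof of Lem. 5.1.** Let $\nu_1,\dots,\nu_{n'}$, with $n'\le n$, be an orthonormal basis in $L_2(U)$ of the span of the functions $u\mapsto\psi_u(x_t)$. Put $c_u(u')=\sum_i\nu_i(u)\nu_i(u')$. This reproduces every function in the span. Moreover, $K(u)=\sum_i\nu_i(u)^2$ has mean $n'$. ∎

**Proof of Lem. 5.2.** Apply Gram–Schmidt to the $a_t$ as they are chosen, obtaining unit or zero vectors $\nu_t$. It is equivalent to observe $\nu_t\cdot(\gamma+h)$. Given the past, this has law $N(\nu_t\cdot h,|\nu_t|^2)$.

Stop just before the first query that would make $\sum_t(\nu_t\cdot h)^2$ exceed $\theta^2$. By the chain rule, the stopped transcripts under $\mathbb P_0$ and $\mathbb P_h$ have Kullback–Leibler divergence at most $\theta^2/2$. By Pinsker's inequality, their total variation distance is at most $\theta/2$. The event $\mathcal E\cap\{|\Pi h|\le\theta\}$ is determined by the stopped transcript, and the claim follows. ∎

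### B Proof of Lemma 5.3

Let $l$ be the largest multiple of $6$ not exceeding $s-s^{2/3}$, and let $j=l/\kappa$. Define
$$
H_u(x)=e^{-|x|^2/2}\sum_{m\ge l}\sqrt{\frac{\pi_m(s)}{m!}}\,(u\cdot x)^{m-l}.
$$
For every homogeneous $P$ of degree $l$, Prop. 4.1 and submultiplicativity give
$$
\|PH_u\|_{\mathcal H}^2=\sum_{m\ge l}\pi_m(s)\,\|P(x)(u\cdot x)^{m-l}\|^2\le\|P\|^2.\tag{3}
$$
Set $\psi^{(i)}_u=(u\cdot x)^j$ for $i<\kappa$, and $\psi^{(\kappa)}_u=(u\cdot x)^jH_u$. Then $\|\phi_u\|_{\mathcal H}\le1$. By (2) and Chebyshev's inequality,
$$
\phi_u(\sqrt s\,u)=\sum_{m\ge l}\pi_m(s)\ge1-s^{-1/3}.
$$

By (3), it remains to bound the norm of $\prod_i(u_i\cdot x)^j$. This polynomial is $M\circ L$, where $M(y)=y_1^j\cdots y_\kappa^j$ and $L$ has rows $u_1,\dots,u_\kappa$. The central multinomial coefficient is the largest of at most $(l+1)^2$ terms with sum $\kappa^l$. Hence
$$
\|M\|^2=j!^{\kappa}/l!\le(l+1)^2\kappa^{-l}.
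$$
The row sums of the Gram matrix give $\|L\|^2\le1+\sum_{i<i'}|u_i\cdot u_{i'}|$. There are at most three pairs, so Hölder's inequality and $\cosh y\le e^{y^2/2}$ yield
$$
\mathbb E\|L\|^{2l}\le\mathbb E\,e^{3l|u_1\cdot u_2|}\le2e^{9l^2/(2d)}.
$$
Multiply the two bounds and use $s-s^{2/3}-6\le l\le s$. ∎

### C Proofs of Lemmas 5.4 and 5.5

**Proof of Lem. 5.4.** Let $F(x)=e^{|x|^2/2}f(c+x)=\sum_mP_m(x)/\sqrt{m!}$, and let $y_1,\dots,y_n$ be real vectors. Interpolate $t\mapsto F(\sum_it_iy_i)$ on the grid $h\{0,\dots,N\}^n$ by a polynomial of degree at most $N$ in each variable. For small $h$, all evaluation points lie in $\mathcal X$.

Interpolation reproduces the terms of total degree at most $N$. The remaining terms sum to $O(h^{N+1})$ on the grid, uniformly over $f\in S$. They change each coefficient of total degree $m\le N$ by $O(h^{N+1-m})$, which tends to zero with $h$.

We thus obtain the polynomials $t\mapsto P_m(\sum_it_iy_i)$ to any accuracy. Take $y_1=\operatorname{Re}z$ and $y_2=\operatorname{Im}z$, and evaluate at $t=(1,\sqrt{-1})$. For each partial derivative, add the corresponding coordinate vector as $y_3$. ∎

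**Proof of Lem. 5.5.** Write $z=\zeta v+w$. Then $w$ is independent of $\zeta$ and is a standard complex Gaussian in the complexification of $v^\perp$. Expand
$$
P(\zeta v+w)=\sum_{i=0}^m\zeta^iQ_i(w),
$$
where $Q_i$ is homogeneous of degree $m-i$ and $Q_m=P(v)$. By rotation invariance and orthogonality of monomials, the $Q_i(w)$ are orthogonal, and
$$
\mathbb E|Q_i(w)|^2=\frac{m!}{i!}\beta_i\quad\text{with}\quad\beta_i\ge0,\ \sum_i\beta_i=\|P\|^2.\tag{4}
$$
Consequently, for every fixed $\zeta$,
$$
\mathbb E_wP(\zeta v+w)=\zeta^mP(v),\qquad\mathbb E_w|P(\zeta v+w)|^2\le m!\,e^{|\zeta|^2}\|P\|^2.\tag{5}
$$
Both claims follow from (5) and $\mathbb E\big[|\zeta|^{2m}e^{-|\zeta|^2}\big]=m!/2^{m+1}$. ∎

### D Proof of Theorem 5.2

**Lower bound.** All $o(1)$ terms are for $s\to\infty$, uniformly over $d\ge s$.

Let $d_2=\lceil d/s\rceil$ and $d_1=d-d_2$, and write $x=(y,y')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Then $1\le d_2b^2\le2$. The cube in the variable $y$ has parameter $s_1=d_1b^2\in[s-2,s]$, and $s_1/d_1=s/d$. Apply Lem. 5.3 to this cube with $\kappa=2$. It gives $U$, $\psi^{(1)}_u$, $\psi^{(2)}_u$, $\phi_u$ and
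$$
\delta_2\le2^{-s}\exp\big(5s^2/d+Cs^{2/3}\big).
$$

For $\xi\in\mathbb R^{d_2}$, let $\ell_\xi(y')=(\xi\cdot y')e^{-|y'|^2/2}$, whose RKHS norm is $|\xi|$. The kernel is a tensor product, so the norm of a function of $y$ times a function of $y'$ is the product of the norms. Put $W=\{\pm d_2^{-1/2}\}^{d_2}$, $\lambda^2=1/(s\delta_2)$ and
$$
G=(|U||W|)^{-1/2}\sum_{u'\in U,\ \xi'\in W}\gamma_{u',\xi'}\,\psi^{(2)}_{u'}\ell_{\xi'},
$$
with independent standard Gaussians $\gamma_{u',\xi'}$. For independent uniform $u\in U$ and $\xi\in W$, define
$$
f=\psi^{(1)}_u\Big[\tfrac12\psi^{(2)}_u\ell_\xi+\lambda G\Big]=\tfrac12\phi_u\ell_\xi+Z.\tag{6}
$$
Then $\mathbb E\|Z\|_{\mathcal H}^2\le\lambda^2\delta_2=1/s$. The point $(\sqrt{s_1}\,u,-\xi)$ is feasible, so
$$
\mathbb E\min_{\mathcal X}f\le-\tfrac12e^{-1/2}+o(1).\tag{7}
$$

Suppose that $T\le\lambda^2d_2/s$. Fix the seed, which fixes all query points. Reveal $u$ and the vector $V$ of values of the bracket in (6) at these points. Together they determine all observations, and hence $\hat x$.

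Apply Lem. 5.1 to the family $\psi^{(2)}_u\ell_\xi$ indexed by $U\times W$. The functions constructed in its proof are linear in $\xi$, say $c_{u,\xi}=\sum_i\xi_ic_{u,i}$. Averaging over $\xi$ gives
$$
\frac1{d_2}\sum_i\mathbb E_u\|c_{u,i}\|_{L_2}^2\le T.
$$
Flipping the sign of $\xi_i$ has the same effect on $V$ as a shift of $\gamma$ of length $\Delta_i=\|c_{u,i}\|_{L_2}/(\lambda\sqrt{d_2})$. Given $u$, it therefore changes the law of $V$ by at most $\Delta_i/2$ in total variation. Also, $\sum_i\mathbb E\Delta_i^2\le T/\lambda^2$.

Let $\hat\xi=\mathbb E[\xi\mid u,V]$. For a uniform sign, the expected modulus of its posterior mean equals the total variation distance between the two conditional laws of the data. Thus $\mathbb E|\sqrt{d_2}\,\hat\xi_i|\le\mathbb E\Delta_i/2$. Since $|\sqrt{d_2}\,\hat\xi_i|\le1$, Cauchy–Schwarz gives
$$
\mathbb E|\hat\xi|^2\le\frac1{2d_2}\sum_i\mathbb E\Delta_i\le\frac12\sqrt{\frac T{\lambda^2d_2}}=o(1).
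$$
By linearity in $\xi$,
$$
\mathbb E\,(\phi_u\ell_\xi)(\hat x)=\mathbb E\,(\phi_u\ell_{\hat\xi})(\hat x)\ge-\mathbb E|\hat\xi|=-o(1).
$$
Together with (7), this gives $\mathbb E\,r_{(T)}\ge\frac12e^{-1/2}-o(1)$.

If $f\notin S$, then $\|Z\|_{\mathcal H}>1/2$ and $r_{(T)}\le2\|f\|_{\mathcal H}\le8\|Z\|_{\mathcal H}^2$. These inputs contribute at most $8/s$ to the expectation. As $\frac12e^{-1/2}>0.3$, the worst-case expected regret over $S$ exceeds $1/4$ for large $s$. Therefore $T^{\rm non}>\lambda^2d_2/s\ge d/(s^3\delta_2)$, which is the stated bound.

**Upper bound.** We prove a local statement that is also needed in Appendix E.

**Lemma D.1.** *Let $c$ be an interior point of $\mathcal X$, let $t>0$ and $0<\epsilon<1$, and put $D=\{x\in\mathcal X:|x-c|^2\le t\}$. There is a non-adaptive algorithm with at most $C_\epsilon d\,2^te^{C_\epsilon\sqrt t}$ evaluations that, for each $f\in S$, returns $\hat x\in D$ satisfying $f(\hat x)\le\min_Df+\epsilon$ with probability at least $1-\epsilon$.*

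*Proof.* Let $N=\lceil t+8\sqrt t/\epsilon\rceil$, and consider $x=c+\sqrt{t'}\,v$ with $t'\le t$. By Cauchy–Schwarz and Chebyshev's inequality, the terms with $m>N$ in (2) sum to at most $\epsilon/8$ in modulus.

Let $Y_m$ be the estimator of Lem. 5.5 for $P_m$ and $v$. Then
$$
Y(x)=\operatorname{Re}\sum_{m\le N}\sqrt{\pi_m(t')}\,Y_m
$$
is unbiased for the remaining terms. Its $L_2$ norm is at most
$$
\sum_{m\le N}\sqrt{\pi_m(t')}\,2^{(m+1)/2}\|P_m\|\le2^{(N+1)/2}.
$$
The data $P_m(z)$ do not depend on $x$, and their weights in $Y(x)$ are bounded uniformly in $x$ and $z$. By Lem. 5.4, $(N+1)^2$ evaluations therefore give one sample of $Y(x)$ for all $x\in D$, with error at most $\epsilon/8$.

Choose an $\epsilon/4$-net of $D$ with at most $(1+8\sqrt t/\epsilon)^d$ points. Take the median of $O(d\log(2+8\sqrt t/\epsilon)+\log(1/\epsilon))$ independent means, each of $O(2^N/\epsilon^2)$ samples. By Chebyshev's and Hoeffding's inequalities and a union bound, the sampling error is at most $\epsilon/8$ on the whole net with probability at least $1-\epsilon$.

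Return the net point with the smallest estimate. As $f$ is $1$-Lipschitz, its suboptimality is at most $2\cdot3\epsilon/8+\epsilon/4=\epsilon$. ∎

Apply Lem. D.1 with $c=0$, $t=s$ and accuracy $\epsilon/3$. The regret never exceeds $2$, so its expectation is at most $\epsilon$. This proves Thm. 5.2. ∎

### E Proof of Theorem 5.3

**Lower bound.** For the linear term, take $f(x)=(g\cdot x)e^{-|x|^2/2}/\sqrt{2d}$ with $g\sim N(0,I_d)$. As $d\to\infty$, $f\in S$ with probability tending to one. The point $-\operatorname{sign}(g)/\sqrt d$ is feasible, and the value of $f$ there tends in probability to $-(e\pi)^{-1/2}<-0.34$.

Let $\Pi$ project onto the span of the queries and the reported point. The Gram–Schmidt argument in Appendix A gives $\mathbb E|\Pi g|^2\le T+1$. Hence
$$
\mathbb E|f(\hat x)|\le\sqrt{(T+1)/(2ed)}.
$$
This is below $0.05$ when $T+1\le d/100$, so the worst-case expected regret then exceeds $1/4$ for large $d$. Thus $T^{\rm ad}\ge d/200$.

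The exponential term follows from Thm. 5.1 and Lem. 5.3 with $\kappa=3$.

**Upper bound.** We need two probabilistic tools.

**Lemma E.1.** *Let $h$ be a complex polynomial with $h(0)\ne0$, and let $w$ be a standard complex Gaussian. If $B\ge1$ and $\mathbb E|h(w)|^2\le B^2|h(0)|^2$, then*
$$
\mathbb P\big(|h(w)|\ge|h(0)|/e\big)\ge\frac1{2+2\log B}.
$$

*Proof.* Put $X=\log|h(w)/h(0)|$ and $p=\mathbb P(X\ge-1)$. Subharmonicity of $\omega\mapsto\log|h(\omega w)|$ on $\mathbb C$ and circular symmetry give $\mathbb EX\ge0$. Jensen's inequality on the event $\{X\ge-1\}$ gives
$$
0\le\mathbb EX\le-(1-p)+\frac p2\log\frac{B^2}p\le-(1-p)+p\log B+\frac1{2e}.
$$
Rearranging proves the claim. ∎

**Lemma E.2 (Reverse hypercontractivity [16, 17]).** *Let $w,w''$ be independent standard Gaussian vectors, and let $w'=\rho w+\sqrt{1-\rho^2}\,w''$ with $0<\rho<1$. For nonnegative $F_1,F_2$ and $p=1-\rho$,*
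$$
\mathbb E[F_1(w)F_2(w')]\ge\big(\mathbb EF_1(w)^p\big)^{1/p}\big(\mathbb EF_2(w')^p\big)^{1/p}.
$$
*In particular, for $[0,1]$-valued functions the left side is at least $(\mathbb EF_1\,\mathbb EF_2)^{1/(1-\rho)}$.*

Fix an integer $q>\max\{2,2/\eta\}$. Constants below depend only on $\epsilon$ and $q$, and $o(1)$ refers to $s\to\infty$, uniformly in $d$ and $f$. For bounded $s$, Thm. 5.2 suffices, so we assume that $s$ is large.

Write a minimizer as $x^*=\sqrt t\,v$ with $|v|=1$ and $t\le s$. A *local search at $c$* means Lem. D.1 with squared radius $s/q$ and accuracy $\epsilon/12$, followed by an evaluation at the returned point. The algorithm finally reports the best point it has evaluated.

*Step 1: two easy cases.* Evaluate $f$ at $\lceil32/\epsilon^2\rceil$ equally spaced points on a main diagonal of $\mathcal X$. For large $s$, their kernel matrix has norm at most $2$, so the squares of the observed values sum to at most $2$. One of the values therefore has modulus at most $\epsilon/4$. If $f(x^*)\ge-\epsilon/4$, that point has regret at most $\epsilon/2$.

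Next, run a local search at $0$. This covers the case $t\le s/q$. From now on, the success analysis assumes that $f(x^*)<-\epsilon/4$ and $t>s/q$.

*Step 2: a useful degree.* Let $P_m$ be the components at $0$. The terms of (2) with $|m-t|>s^{2/3}$ contribute at most $s^{-1/6}$. Over the other degrees, Cauchy–Schwarz gives $\sum\sqrt{\pi_m(t)}\le2s^{1/3}$. Hence some integer $m\in[s/(2q),\,s+s^{2/3}]$ satisfies
$$
|P_m(v)|\ge\frac{\epsilon}{16s^{1/3}}\ge\alpha:=s^{-2/5}.\tag{8}
$$
The algorithm performs the following search for every $m$ in this interval. We write $P=P_m$ and $\mu=m/q$.

*Step 3: the branching search.* Take a rooted tree of depth $q+1$ in which each internal node has $\lceil me^\mu\rceil$ children. Attach independent standard complex Gaussian vectors to its edges. A node at depth $i$, whose path carries $g_1,\dots,g_i$, has position
$$
z=(g_1+\dots+g_i)/\sqrt i .
$$
Put $\tau_i=\alpha(i\mu)^{m/2}/e$, and accept the root.

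For $i=1,\dots,q$, compute $P(z)$ to accuracy $\tau_i/4$ at every depth-$i$ child of an accepted node. Accept the child if the computed modulus is at least $\tau_i/2$. At every child of an accepted node of depth $q$, compute $\nabla P(z)$ to accuracy $1$. These computations use Lem. 5.4.

Each position is a standard complex Gaussian, so $\mathbb E|P(z)|^2\le m!$. Acceptance at depth $i$ requires $|P(z)|\ge\tau_i/4$. With $\theta=i/q$, Markov's inequality and Stirling's formula bound the expected number of accepted nodes at that depth by
$$
\lceil me^\mu\rceil^i\min\{1,16\,m!/\tau_i^2\}\le s^Ce^{\theta m}\min\{1,(e\theta)^{-m}\}.\tag{9}
$$
The function $\theta-\max\{0,1+\log\theta\}$ increases on $(0,1/e]$ and decreases on $[1/e,1]$. Its maximum is $1/e$, and it vanishes at $1$. So (9) is at most $s^Ce^{m/e}$ at every depth, and at most $s^C$ at depth $q$. In expectation, the search computes at most $s^Ce^{\mu+m/e}$ values of $P$ and $s^Ce^\mu$ gradients.

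*Step 4: a good path.* Let $m$ satisfy (8), and consider the full tree before pruning. Call an edge $g$ *good* if
$$
\operatorname{Re}(v\cdot g)\ge\sqrt\mu\quad\text{and}\quad|v\cdot g|\le2\sqrt\mu .
$$
This has probability at least $ce^{-\mu}/\sqrt\mu$, so a given internal node has a good outgoing edge with probability $1-o(1)$. Starting from the root, always follow the first good edge. With probability $1-o(1)$, this path reaches depth $q+1$.

The path depends only on the numbers $v\cdot g$. Condition on all of them, and suppose that the path exists. Its positions are $z_i=\zeta_iv+w_i$, where
$$
i\mu\le|\zeta_i|^2\le4i\mu .
$$
The $w_i$ form a Markov chain of standard complex Gaussians in the complexification of $v^\perp$, with successive correlations $\rho_i=\sqrt{i/(i+1)}$.

For $i\le q$, let $A_i=\{w:|P(\zeta_iv+w)|\ge\tau_i\}$. Apply Lem. E.1 to $h(w)=P(\zeta_iv+w)$. By (8) and (5),
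$$
|h(0)|\ge e\tau_i,\qquad\mathbb E|h(w)|^2\le m!\,e^{4m}.
$$
We may therefore take $B^2=(qe^4)^m/\alpha^2$, which gives $\mathbb P(w_i\in A_i)\ge c/s$.

At the last level, put $\zeta=\zeta_{q+1}$, so that $m/|\zeta|^2\le q/(q+1)$. Split the gradient at $\zeta v+w$ as
$$
\nabla P=(\partial_\zeta P)\,v+\nabla_wP .
$$
Orthogonality of monomials gives $\mathbb E|\nabla Q_i(w)|^2=(m-i)\,\mathbb E|Q_i(w)|^2$. Using (4) and $m!/i!\le m^{m-i}$, we obtain
$$
\mathbb E|\partial_\zeta P|^2\le m^2|\zeta|^{2m-2},
$$
$$
\mathbb E|\nabla_wP|^2\le m|\zeta|^{2m-2}\max_{n\ge1}n\Big(\frac q{q+1}\Big)^{n-1}\le(q+1)m|\zeta|^{2m-2}.
$$
At $w=0$, we have $\partial_\zeta P=m\zeta^{m-1}P(v)$. So Lem. E.1 applies to $\partial_\zeta P$ with $B=1/\alpha$. Define $A_{q+1}$ by the two inequalities
$$
|\partial_\zeta P|\ge\frac{\alpha m}e|\zeta|^{m-1},\qquad|\nabla_wP|\le s^{11/20}|\zeta|^{m-1}.\tag{10}
$$
The first holds with probability at least $c/\log s$. By Markov's inequality, the second fails with probability $O(s^{-1/10})$. Hence $\mathbb P(w_{q+1}\in A_{q+1})\ge c/s$ as well.

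We need all these events at once. Let $p_i=\mathbb P(w_1\in A_1,\dots,w_i\in A_i)$, and let $F_1(w_i)$ be the conditional probability of that event given $w_i$. The Markov property and Lem. E.2, with $F_2=\mathbf 1_{A_{i+1}}$, give
$$
p_{i+1}\ge(p_i\,c/s)^{1/(1-\rho_i)}.
$$
There are only $q$ steps, so $p_{q+1}\ge s^{-C}$.

On this event, the path is accepted up to depth $q$, and a gradient satisfying (10) is computed. Since $\alpha m\ge cs^{3/5}$, the computed vector has the form $\omega v+y$, with $\omega\in\mathbb C$ and $|y|=O(s^{-1/20})|\omega|$.

*Step 5: from a gradient to a minimizer.* For every computed gradient, take the real lines spanned by its real and imaginary parts, omitting a part that is zero. On these lines, take all points whose distance from $0$ is an integer not exceeding $\sqrt s$. Project each point onto the cube $(1-1/s)\mathcal X$, and run a local search at the projection.

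For the gradient found in Step 4, one of the two lines passes within $o(\sqrt s)$ of $x^*$. The projection is nonexpansive and moves $x^*$ by at most $s^{-1/2}$. So one of the centers lies within $\sqrt{s/q}$ of $x^*$. Its local search finds a point with regret at most $\epsilon/12$, except with probability $\epsilon/12$.

*Step 6: total cost.* Repeat Steps 3 and 5 independently $s^{C}$ times for each $m$. With a sufficiently large $C$, the event of Step 4 occurs at least once, except with probability $\epsilon/12$.

Each computed gradient leads to at most $d\,2^{s/q}e^{O(\sqrt s)}$ evaluations. By Step 3, the expected total number of evaluations is at most
$$
\exp\big(2s/q+O(s^{2/3})\big)\big(d+e^{s/e}\big)
$$
for every $f\in S$. Stop the algorithm when it reaches $12/\epsilon$ times this bound. By Markov's inequality, this happens with probability at most $\epsilon/12$.

In every case, the regret is at most $\epsilon/2$ with probability at least $1-\epsilon/4$. It never exceeds $2$, so its expectation is at most $\epsilon$. Since $2/q<\eta$, the budget is at most $C'e^{\eta s}(d+e^{s/e})$. ∎

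## References

1. W. Xu, Y. Jiang, E. T. Maddalena, C. N. Jones. Lower bounds on the worst-case complexity of efficient global optimization. arXiv:2209.09655 (2022).
2. C. Hvarfner, E. O. Hellsten, L. Nardi. Vanilla Bayesian optimization performs great in high dimensions. ICML (2024).
3. A. D. Bull. Convergence rates of efficient global optimization algorithms. J. Mach. Learn. Res. 12 (2011).
4. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT (2017).
5. C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082 (2026).
6. E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer (1988).
7. D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642 (2026).
8. R. J. Kunsch, M. Wnuk. Uniform approximation of vectors using adaptive randomized information. arXiv:2408.01098 (2024).
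9. R. J. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. arXiv:1712.03843 (2017).
10. G. E. Fasshauer, F. J. Hickernell, H. Woźniakowski. Rate of convergence and tractability of the radial function approximation problem. arXiv:1012.2605 (2010).
11. H. Chen, J. Long, L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833 (2023).
12. M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. Preprint (2017).
13. R. A. Meyer, W. Swartworth, D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029 (2025).
14. D. Aldous, U. Vazirani. "Go with the winners" algorithms. FOCS (1994).
15. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
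16. C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180 (1982).
17. E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math. 154 (2006).
18. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory 52 (2006).
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer (1991).
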